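# The Fifth Root of Bandit Hardness: Nearly Tight Communication and Streaming Bounds for SimRank Queries on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimTab answers top-$k$ and thresholding SimRank queries by mixing single-node and whole-graph operations. Its cost is $\tilde O(H)$, where $H$ is the bandit hardness, the sum of the inverse squared gaps. We determine how far methods of this kind can be improved, for directed graphs on $n$ nodes and a constant decay factor.

Define the *width* $\eta$ of a query as the largest $h$ for which its $h$ smallest gaps contribute at least $h^5n$ to $H$, or 1 if there is none. For every prescribed profile of gaps below a suitable constant, and for $k\le n/2$, we prove that two parties who share the edges must exchange $\Omega(n\eta/\log n)$ bits in the worst case. We also give a streaming algorithm with $\tilde O(n)$ memory and $\tilde O(\eta)$ passes. This settles the communication complexity and, from near-linear memory upward, the pass–memory trade-off, up to polylogarithmic factors.

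In particular, the optimal communication is $\tilde\Theta(n^{4/5}H^{1/5})$ for $H$ between a constant multiple of $n$ and $n^6$. It is $\tilde\Theta(n^{3/4}\varepsilon^{-1/2})$ for tolerances $n^{-5/2}\le\varepsilon\le n^{-1/2}$. The lower bounds are unconditional and cover every combination of SimTab's operations.

## 1. INTRODUCTION

SimRank [13] assigns a similarity to each pair of nodes of a directed graph $G=(V,E)$. Let $I(x)$ be the set of in-neighbors of $x$, and fix a decay factor $c\in(0,1)$. Then $s(x,x)=1$, and for $x\ne y$,

$$s(x,y)=\frac{c}{|I(x)|\,|I(y)|}\sum_{x'\in I(x)}\sum_{y'\in I(y)}s(x',y'),\tag{1}$$

with value 0 if either set is empty. Liu, Zou, Ge and Wei [15] study two queries about a node $u$. Both have a tolerance $\varepsilon\in(0,1]$ and range over the nodes $v\ne u$. Write $s_1\ge\dots\ge s_{n-1}$ for the sorted values $s(u,v)$.

**Definition 1 (Top-$k$ Query).** *Given $1\le k\le n-2$, return $k$ nodes, each with similarity at least $s_k-\varepsilon$.*

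**Definition 2 (Thresholding Query).** *Given $\tau\in[0,1]$, return a set that contains every node with similarity at least $\tau+\varepsilon$ and no node with similarity at most $\tau-\varepsilon$.*

**Motivations.** The SimTab algorithms of [15] treat each node as a bandit arm. They can sample one arm at constant cost, or all arms at cost $\theta=O(n)$. Their stated complexity is $\tilde O(\min\{\theta/\varepsilon^2,H\})$, and its quality is judged by comparison with the sample complexity of bandits.

However, a bandit lower bound assumes that arms reveal themselves only through samples. A SimRank algorithm can also push probability along edges, multiply by the transition matrix, and reuse work across arms. SimTab itself uses pushes to tighten its confidence bounds, although it proves no asymptotic gain from them. We ask how much can be gained.

**Contributions.** We answer this question in a model that allows all these operations: two parties hold the edges, and only their communication is charged.

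First, we prove a lower bound for every gap profile (Theorems 1 and 3). The construction hides small correlations in the part of SimRank that discounts repeated meetings. A correlation $\rho$ in an input of $\Theta(hn)$ bits moves a similarity by $\Theta(\rho/h^2)$. Detecting it costs $\Omega(1/\rho^2)$ bits per arm, and this produces the exponent $1/5$.

Second, we match the bound with a streaming algorithm that does not know the gaps (Theorems 2 and 3).

Third, we bound how tight confidence intervals can become. After $a\le n/\mathrm{polylog}(n)$ whole-graph operations, an unbiased arm sample that uses polylogarithmically many probes still has worst-case standard deviation $\tilde\Omega(a^{-2})$ (Corollary 3).

**Table 1: Communication, up to polylogarithmic factors. The first two rows come from simulating the published algorithms. Corollary 1 gives the parameter ranges for the last two.**

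| Method | In terms of $H$ | In terms of $\varepsilon$ |
|---|---|---|
| SimTab [15] | $H$ | $n/\varepsilon^2$ |
| ExactSim [21] | – | $n+1/\varepsilon^2$ |
| Our algorithm | $n^{4/5}H^{1/5}$ | $n^{3/4}\varepsilon^{-1/2}$ |
| **Our lower bound** | $n^{4/5}H^{1/5}$ | $n^{3/4}\varepsilon^{-1/2}$ |

The lower bounds are worst-case over graphs with the prescribed gaps. They never exceed the number of edges, so they are not superlinear time bounds. All proofs are in Section 9.

## 2. PRELIMINARIES

Graphs are simple and directed, with $n$ nodes and at most $m$ edges. Constants may depend on $c$. Tildes hide factors polylogarithmic in $n/(\varepsilon\delta)$, where $\delta$ is the failure probability.

### 2.1 SimRank with Random Walks

Let $P(y,x)=1/|I(y)|$ for $x\in I(y)$, and $P(y,x)=0$ otherwise. A walk follows $P$ and dies at a node without in-neighbors. For $v\ne u$, let $f_\ell(v,w)$ be $c^\ell$ times the probability that independent walks from $u$ and $v$ first meet at step $\ell$, at node $w$. By [13], $s(u,v)=\sum_{\ell\ge1}\sum_w f_\ell(v,w)$. The terms with $\ell>L$ total at most $c^{L+1}$, and

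$$f_\ell(v,w)\le c^\ell P^\ell(u,w)P^\ell(v,w).\tag{2}$$

### 2.2 Gaps, Hardness, and Width

In a top-$k$ query, the node of rank $i$ has *gap* $\max\{\varepsilon,s_i-s_{k+1}\}$ if $i\le k$, and $\max\{\varepsilon,s_k-s_i\}$ otherwise. The two smallest gaps are therefore always equal. In a thresholding query, $v$ has gap $\max\{\varepsilon,|s(u,v)-\tau|\}$.

A *profile* is a sequence $\Delta$ with $0<\Delta_1\le\dots\le\Delta_{n-1}$. The profile of a query is its sorted list of gaps. A query *respects* $\Delta$ if its $i$-th smallest gap is at least $\Delta_i$ for every $i$.

**Definition 3 (Width).** *Put $H_h=\sum_{i\le h}\Delta_i^{-2}$, so that the bandit hardness is $H=H_{n-1}$. The width $\eta$ is the largest $h\le n-1$ with $H_h\ge h^5n$, or 1 if there is none.*

The ratio $H_h/h$ is non-increasing in $h$. A query that respects $\Delta$ has width at most that of $\Delta$. The width of any query satisfies

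$$\eta\le\max\Big\{1,\ \min\big\{(H/n)^{1/5},\ (n\varepsilon^2)^{-1/4}\big\}\Big\}.\tag{3}$$

### 2.3 Cost Models

In the *communication model*, the edges are partitioned between Alice and Bob. Both know the query and share random coins. They may interact freely, and Bob outputs the answer.

In the *streaming model*, an algorithm with $S$ bits of memory reads the edges in several passes, in any order. A $p$-pass algorithm gives a protocol with at most $2pS$ bits.

In the *operation model*, an algorithm has unlimited memory and computation, and it accesses the graph in two ways.

- A *probe* returns a degree, or one entry of an in- or out-neighbor list.
- A *sweep* runs a one-pass procedure with $\tilde O(n)$ bits of memory and returns its final state.

SimTab's sample-one-arm takes $O(1)$ expected probes, and its forward push takes one probe per edge touched. Its sample-all-arms takes $O(1)$ expected sweeps. A product with $P$ or $P^\top$ takes $O(1)$ sweeps.

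## 3. TOP-K QUERIES

### 3.1 The Hard Instance

Take $h=(j+1)g$ rows, divided into groups $J_0,\dots,J_j$ of $g$ rows each. Alice holds $X\in\{\pm1\}^{h\times N}$ and Bob holds $Y\in\{\pm1\}^{h\times N}$. Table 2 defines the graph. In it, $e=(a,\sigma)$ ranges over $[h]\times\{\pm1\}$. Isolated nodes bring the total to $n$.

**Table 2: The hard instance. Unmarked edges do not depend on the input.**

| Level | Node | In-neighbors |
|---|---|---|
| 0 | $u$ | $z,\ \bar u$ |
| 0 | $v_i$, for $0\le i\le j$ | $z,\ \bar v_i$ |
| 0 | $k-1$ fillers | $z$ |
| 1 | $z$ | none |
| 1 | $\bar u$ | all $w_e$ |
| 1 | $\bar v_i$ | $w_{(a,+1)}$ for $a\in J_i$ |
| 2 | $w_e$ | $o_e,\ q_e$ |
| 3 | $o_e$ | $o'_e$ |
| 3 | $q_{(a,\sigma)}$ | $x_{t,\sigma X_{at}}$ for $t\in[N]$ (Alice) |
| 4 | $o'_{(a,\sigma)}$ | $y_{a,-\sigma}$ |
| 4 | $x_{t,\sigma}$ | $y_{a,\sigma Y_{at}}$ for $a\in[h]$ (Bob) |
| 5 | $y_{a,\sigma}$ | none |

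The walk from $u$ has the same distribution at each step for all $X$ and $Y$. The input matters only because two walks that have met at some $w_e$ may meet again, and SimRank must not count them twice. One walk can take the path through $o_e$ while the other crosses Alice's and Bob's edges. Meeting at level 2 and meeting again at level 5 each contribute a factor of order $1/h$.

**LEMMA 1.** *Let $r_{ab}=\frac1N\sum_tX_{at}Y_{bt}$. There is a number $K$, depending only on $c$, $h$ and $N$, such that*

$$s(u,v_i)=K+\lambda Z_i,\qquad \lambda=\frac{c^5}{32h^2},\qquad Z_i=\frac1g\sum_{a\in J_i}\Big(r_{aa}-\frac1{2h}\sum_{b=1}^h r_{ab}^2\Big).$$

*Moreover, $c/4\le s(u,v_i)\le c(1+c)/4$. The fillers have similarity $c/2$ to $u$, and all remaining nodes other than $u$ have similarity 0.*

### 3.2 Change of Measure for Protocols

Bandit lower bounds charge each arm for the samples needed to notice a change in that arm [14]. The next lemma does the same for protocols.

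**LEMMA 2.** *Let $T_1,\dots,T_j\subseteq[D]$ be disjoint and let $0<\rho\le1/8$. Consider a deterministic protocol on $x,y\in\{\pm1\}^D$ with at most $2^b$ transcripts. Let $\Pi_0$ be the law of its transcript under uniform inputs. Let $\Pi_i$ be the law when the inputs have density $\prod_{t\in T_i}(1+\rho x_ty_t)$ relative to uniform. Then, in nats,*

$$\sum_{i=1}^j\mathrm{KL}(\Pi_0\,\|\,\Pi_i)\le 8\rho^2 b\ln2 .$$

### 3.3 The Lower Bound

Group $J_0$ receives correlation $\rho/2$ and serves as a reference. If all other groups are uncorrelated, then $v_0$ takes the last place in the answer. If one group has correlation $\rho$, its node displaces $v_0$. A protocol must therefore test every group. Put $\kappa=c^2(1-c)/4$.

**THEOREM 1.** *Let $n$ be sufficiently large in terms of $c$, let $n\le m\le n^2$, and let $1\le k\le n/2$. Let $\Delta$ be a profile of width $\eta$ with $\Delta_1=\Delta_2$ and $\Delta_{n-1}\le\kappa$, and let $\varepsilon\le\Delta_1$. Consider the top-$k$ queries that respect $\Delta$, on graphs with $n$ nodes and at most $m$ edges. Any protocol that answers each of them with probability at least $2/3$ exchanges*

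$$\Omega\big(\min\{m,\,n\eta\}/\log n\big)$$

*bits in expectation on at least one of them.*

### 3.4 A Matching Algorithm

The algorithm recovers the two factors of $1/h$ seen in the construction. It gains one by treating exactly the nodes that the walk from $u$ is likely to visit. It gains the other by hashing.

**The error identity.** For arbitrary vectors $d_1,\dots,d_L\in\mathbb R^n$, define

$$Q_{\ell,i}(w)=\sum_xP^i(w,x)^2d_{\ell+i}(x),\qquad \xi_\ell(w)=d_\ell(w)+\sum_{i=1}^{L-\ell}c^iQ_{\ell,i}(w)-1,$$

$$\hat s(v)=\sum_{\ell=1}^Lc^\ell\sum_wP^\ell(u,w)P^\ell(v,w)\,d_\ell(w).\tag{4}$$

**LEMMA 3.** *For $v\ne u$, we have $\hat s(v)=\sum_{\ell\le L}\sum_wf_\ell(v,w)(1+\xi_\ell(w))$. If $\|\xi_{\ell'}\|_\infty\le2/3$ for all $\ell'\ge\ell$, then $\|d_\ell\|_\infty\le2$.*

It thus suffices to estimate the quantities $Q_{\ell,i}(w)$.

**Sampling only the hash collisions.** Label the nodes by distinct strings of $B=\lceil\log_2n\rceil$ bits, and hash them at random into buckets $V_1,\dots,V_h$. Split each $V_b$ into $V_{b\beta0}$ and $V_{b\beta1}$ according to bit $\beta$ of the label. Write $\pi=P^i(w,\cdot)$, $d=d_{\ell+i}$ and $\omega_{b\beta}=\pi(V_{b\beta0})\,\pi(V_{b\beta1})$. Then

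$$Q_{\ell,i}(w)=\sum_b\pi(V_b)\sum_{y\in V_b}\pi(y)d(y)\;-\;\sum_{b,\beta}\omega_{b\beta}\;\mathbb E\,\frac{d(x)+d(y)}{\mathrm{dist}(x,y)}.\tag{5}$$

Here $x$ and $y$ are drawn independently from $\pi$, conditioned on $V_{b\beta0}$ and $V_{b\beta1}$ respectively, and $\mathrm{dist}$ is the Hamming distance of their labels. Terms with $\omega_{b\beta}=0$ are omitted. The identity holds because each pair of distinct nodes in a bucket occurs once in the second sum for every bit on which they differ.

The first sum is computed exactly by matrix–vector products. Only the second sum is sampled. Call a hash *good* for $(w,i)$ if its total weight $\sum_{b,\beta}\omega_{b\beta}$ is at most $B/h$.

**The sampling strategy.** Suppose the nodes of a set $A$ are needed to accuracy $\gamma\le1/2$. Call $w$ *heavy* at step $\ell$ if $P^\ell(u,w)>1/h$, and *light* otherwise. If $h\ge n$, we call all nodes heavy. A light node receives the budget

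$$R_\ell(w)=\frac{\Lambda\,P^\ell(u,w)^2}{h^2\gamma^2}\min\Big\{1,\sum_{v\in A}P^\ell(v,w)\Big\},\qquad\Lambda=\frac{512B^2\ln(4n/\delta)}{(1-c^2)^2}.\tag{6}$$

**Algorithm 1: Estimate$(A,\gamma)$**

1. Let $L\ge1$ be least with $c^{L+1}\le\gamma/4$. Let $h$ be the least integer with $h\ge16B/(1-c)$ and $\min\{h,|A|\}\le h^5n\gamma^2$.
2. Draw $\lceil\log_2(2nL/\delta)\rceil$ independent hashes. Each pair $(w,i)$ uses the first one that is good for it. Abort if there is none.
3. For $\ell=L,\dots,1$:
   - For heavy $w$ and $1\le i\le L-\ell$, compute $\hat Q_{\ell,i}(w)=Q_{\ell,i}(w)$ exactly.
   - For light $w$, obtain $\hat Q_{\ell,i}(w)$ from (5), replacing each expectation by the mean of $1+\lfloor R_\ell(w)\,\omega_{b\beta}\,h/B\rfloor$ fresh samples.
   - Set $d_\ell(w)=1-\sum_ic^i\hat Q_{\ell,i}(w)$.
4. Return $\hat s$ as in (4).

**LEMMA 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies $|\hat s(v)-s(u,v)|\le\gamma$ for all $v\in A$. For any memory $S\ge n\,\mathrm{polylog}(n/(\gamma\delta))$, it runs in $\tilde O(1+n\min\{h,n\}/S)$ passes.*

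We place this estimator inside successive elimination [11].

**Algorithm 2: Top-$k$**

1. Set $A=V\setminus\{u\}$ and $F=\emptyset$.
2. For $\gamma=1/2,1/4,\dots$:
   - Put $k'=k-|F|$. If $k'=0$, return $F$. If $k'=|A|$, return $F\cup A$.
   - Run Estimate$(A,\gamma)$. Let $t_1\ge t_2\ge\dots$ be the estimates for $A$.
   - If $\gamma\le\varepsilon/2$, return $F$ together with the $k'$ nodes of $A$ with the largest estimates.
   - Move to $F$ all $v\in A$ with $\hat s(v)>t_{k'+1}+2\gamma$. Delete from $A$ all $v$ with $\hat s(v)<t_{k'}-2\gamma$.

**THEOREM 2.** *Let $S\ge n\,\mathrm{polylog}(n/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 2 answers any top-$k$ query of width $\eta$ using $S$ bits and $\tilde O(1+n\eta/S)$ passes.*

## 4. THRESHOLDING QUERIES

Both arguments carry over. For the lower bound, we remove the fillers and $v_0$, and the threshold $\tau=K+\lambda\rho/2$ takes the place of the reference node. For the algorithm, we change the pruning rule.

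**The pruning rule.** Accept $v$ if $\hat s(v)>\tau+\gamma$, and delete it if $\hat s(v)<\tau-\gamma$. In the first phase with $\gamma\le\varepsilon/2$, decide all remaining nodes by comparing $\hat s(v)$ with $\tau$.

**THEOREM 3.** *Theorems 1 and 2 also hold for thresholding queries. The lower bound does not need the assumption $\Delta_1=\Delta_2$.*

## 5. RELATED WORK

### 5.1 SimRank Algorithms

SimTab [15] is the closest work and the source of the gap-dependent question. Monte Carlo estimation of SimRank is due to Fogaras and Rácz [12]. Equation (4) is a finite-horizon version of the linearization used in [17, 20, 22].

ExactSim [21] answers single-source queries in $\tilde O(m+\varepsilon^{-2})$ time. It allocates samples in proportion to squared walk probabilities, an idea that (6) extends to a set of active arms. With near-linear memory, a direct implementation takes $\tilde O(1+1/(n\varepsilon^2))$ passes. Lemma 4 reduces this to its fourth root. The first sum in (5) is a Count-Min inner-product estimate [6], and splitting buckets by label bits comes from group testing [7].

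The only SimRank lower bounds we know of in the literature are the elementary ones listed in [20], such as $\Omega(n)$ for a single-source query.

### 5.2 Communication Complexity of Correlations

The one-block case of Lemma 2 amounts to the Gap-Hamming bound of Chakrabarti and Regev [4], and we claim no novelty for that bound. Treating correlations $\rho$ and $-\rho$ together is their idea. Hadar, Liu, Polyanskiy and Shayevitz [10] prove a sharp inequality with the divergence in the opposite direction. Dagan and Shamir [9] study the detection of one correlation among many in a different distributed model. Sawettamalya and Yu [19] give a general composition theorem for gap-majority.

We prove the form that we need directly. The proof reveals the two inputs in opposite orders, as in direct-sum arguments [2]. It was suggested by the time-reversal coupling of Courtade, Fathi and Mikulincer [8].

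### 5.3 Other Related Work

Random walks in graph streams are studied in [5], and massively parallel SimRank in [16]. Assadi and Wang [1] prove pass lower bounds for bandits whose arms arrive in a stream and are accessed by sampling. Bertram et al. [3] study instance optimality for personalized PageRank in a query model.

## 6. IMPLICATIONS FOR EXISTING METHODS

The results of this section hold for both queries, with $k\le n/2$, $n$ large, and success probability $2/3$.

**COROLLARY 1.** *For a profile and tolerance as in Theorem 1 or 3, the communication complexity is $\tilde\Theta(\min\{m,n\eta\})$. With no restriction on the number of edges, the following hold.*

1. *With memory $S\ge n\,\mathrm{polylog}(n/\varepsilon)$, the optimal number of passes is $\tilde\Theta(1+n\eta/S)$.*
2. *For $2n/\kappa^2\le H\le n^6$, queries of hardness at most $H$ and tolerance $H^{-1/2}$ have communication complexity $\tilde\Theta(n^{4/5}H^{1/5})$.*
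3. *For $n^{-5/2}\le\varepsilon\le n^{-1/2}$, queries of tolerance $\varepsilon$ have communication complexity $\tilde\Theta(n^{3/4}\varepsilon^{-1/2})$. So does single-source SimRank with additive error $\varepsilon$.*

**COROLLARY 2.** *Charge 1 for a probe and $n$ for a sweep. For a profile and tolerance as in Theorem 1 or 3, with no restriction on the number of edges, the optimal worst-case expected cost is $\tilde\Theta(n\eta)$.*

Thus no arm-selection rule, concentration inequality or push schedule can take SimTab's operations below $\tilde\Omega(n\eta)$ in the worst case.

**COROLLARY 3.** *Suppose that on every $n$-node graph a method makes $a\ge1$ sweeps and can then draw independent unbiased estimates of $s(u,v)$ for any $v$. Suppose each draw has variance at most $\sigma^2$ and uses $\mathrm{polylog}(n)$ expected probes. If $a\le n/\mathrm{polylog}(n)$, then $\sigma=\tilde\Omega(a^{-2})$.*

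## 7. CONCLUSIONS

On directed graphs, the communication and streaming cost of top-$k$ and thresholding SimRank queries is governed by the width of the gap profile. In these models the bandit bound $H$ can be lowered to $n^{4/5}H^{1/5}$, and in the range of Corollary 1 it cannot be lowered further, up to polylogarithmic factors. Those factors are large in our algorithm, and we make no claim about its practical speed. We leave open the corresponding bounds for undirected graphs, and a matching running-time lower bound on sparse graphs.

## 9. APPENDIX

### 9.1 Proofs of the Lower Bounds

**PROOF OF LEMMA 1.** Each step of a walk increases its level by one, so nodes on different levels have similarity 0. Since $z$ has no in-neighbors, (1) gives the value $c/2$ for the fillers and

$$s(u,v_i)=\tfrac c4\big(1+s(\bar u,\bar v_i)\big).$$

The stated range follows from $0\le s(\bar u,\bar v_i)\le c$.

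For $e=(a,\sigma)$ and $e'=(b,\sigma')$, the walk from $q_e$ reaches $y_{b,-\sigma'}$ with probability

$$M(e,e')=\frac{1-\sigma\sigma'r_{ab}}{2h}.$$

The $2h\times2h$ matrix $M$ is doubly stochastic, and so is $MM^\top$. Any two level-4 nodes of type $x$ satisfy

$$s(x,x')=\frac{c}{h^2}|I(x)\cap I(x')|+\Big(1-\frac ch\Big)[x=x'].$$

Hence, for $e\ne e'$, we have $s(o_e,o_{e'})=0$, $\ s(q_e,o_{e'})=c^2M(e,e')$, and

$$s(q_e,q_{e'})=c^2(MM^\top)(e,e')+\frac{c(1-c/h)}{N^2}|I(q_e)\cap I(q_{e'})|.$$

Fix $e=(a,+1)$ and sum over $e'\ne e$:

$$\sum_{e'\ne e}M(e,e')=\sum_{e'\ne e}M(e',e)=1-\frac{1-r_{aa}}{2h},$$

$$\sum_{e'\ne e}(MM^\top)(e,e')=1-\frac1{2h}-\frac1{2h^2}\sum_br_{ab}^2,\qquad\sum_{e'\ne e}|I(q_e)\cap I(q_{e'})|=(h-1)N.$$

The last equality holds because, for each $b$, the sets $I(q_{(b,+1)})$ and $I(q_{(b,-1)})$ partition the nodes of type $x$.

For $e'\ne e$, the value $s(w_e,w_{e'})$ is $c/4$ times the sum of the four similarities between $\{o_e,q_e\}$ and $\{o_{e'},q_{e'}\}$. Therefore

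$$\sum_{e'}s(w_e,w_{e'})=K'+\frac{c^3}{4h}\Big(r_{aa}-\frac1{2h}\sum_br_{ab}^2\Big),$$

where $K'$ depends only on $c$, $h$ and $N$. Summing over $a\in J_i$ and multiplying by $c/(2hg)$ gives $s(\bar u,\bar v_i)$, and the lemma follows. □

**PROOF OF LEMMA 2.** A transcript corresponds to a rectangle $\mathcal R=\mathcal A\times\mathcal B$. Fix a nonempty one, and let $\mathbb E$ refer to independent uniform $x\in\mathcal A$ and $y\in\mathcal B$. Define

$$\alpha_t=\mathbb E[x_t\mid x_{<t}],\qquad\beta_t=\mathbb E[y_t\mid y_{>t}],\qquad\tilde x_t=x_t-\alpha_t,\qquad\tilde y_t=y_t-\beta_t.$$

Fix a block $T=T_i$ and a number $\varrho\in\{\rho,-\rho\}$. Put $a_t=1+\varrho x_ty_t$ and $b_t=1+\varrho\tilde x_t\tilde y_t$. Both are at least $1/2$.

We claim that for $t\in T$ and any function $\Phi$ of $(x_{\le t},y_{\ge t})$,

$$\mathbb E\Big[\Phi\prod_{t'\in T}b_{t'}\Big]=\mathbb E[\Phi\, b_t].\tag{7}$$

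Suppose the largest remaining index $t'$ exceeds $t$. All other factors are functions of $(x_{<t'},y)$, and given these, $b_{t'}$ has mean 1. So $b_{t'}$ can be removed. Once no index exceeds $t$, remove the smallest index $t'<t$ in the same way, conditioning on $(x,y_{>t'})$. Repeating this proves (7).

In particular, $\prod_{t\in T}b_t$ is a probability density. Jensen's inequality under this density, followed by (7), gives

$$\ln\mathbb E\prod_{t\in T}a_t\ \ge\ \sum_{t\in T}\mathbb E\Big[b_t\ln\frac{a_t}{b_t}\Big]\ \ge\ \sum_{t\in T}\mathbb E\Big[(a_t-b_t)-\frac{(a_t-b_t)^2}{a_t}\Big].$$

The second inequality uses $\ln(a/b)\ge1-b/a$.

Now $a_t-b_t=\varrho(\alpha_t\beta_t+\alpha_t\tilde y_t+\beta_t\tilde x_t)$. Given $(x_{<t},y_{>t})$, the variables $\tilde x_t$ and $\tilde y_t$ are independent and centered, with variances $1-\alpha_t^2$ and $1-\beta_t^2$. So $a_t-b_t$ has conditional mean $\varrho\alpha_t\beta_t$ and conditional second moment at most $\rho^2(\alpha_t^2+\beta_t^2)$. Thus

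$$\ln\mathbb E\prod_{t\in T}a_t\ge\sum_{t\in T}\Big(\varrho\,\mathbb E[\alpha_t\beta_t]-2\rho^2\,\mathbb E[\alpha_t^2+\beta_t^2]\Big).\tag{8}$$

For $\varrho=\rho$, the left side is $\ln(\Pi_i(\mathcal R)/\Pi_0(\mathcal R))$. For $\varrho=-\rho$, it is $\ln(\Pi_i^-(\mathcal R)/\Pi_0(\mathcal R))$, where $\Pi_i^-$ is defined with correlation $-\rho$. Adding the two cases cancels the linear terms.

The chain rule for entropy and Pinsker's inequality give $\sum_t\mathbb E\alpha_t^2\le2\ln(2^D/|\mathcal A|)$, and likewise for $\beta_t$ and $\mathcal B$. Summing (8) over both signs and all blocks yields

$$\sum_i\Big(\ln\frac{\Pi_0(\mathcal R)}{\Pi_i(\mathcal R)}+\ln\frac{\Pi_0(\mathcal R)}{\Pi_i^-(\mathcal R)}\Big)\le8\rho^2\ln\frac1{\Pi_0(\mathcal R)}.$$

Average over $\mathcal R\sim\Pi_0$. The entropy on the right is at most $b\ln 2$, and the divergences $\mathrm{KL}(\Pi_0\|\Pi_i^-)$ are nonnegative. □

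**PROOF OF THEOREM 1 AND THE LOWER BOUND IN THEOREM 3.** Put $N=\lfloor n/8\rfloor$. Assume first that $H_1\ge n$ and $m\ge100n$.

*Step 1: parameters.* Let $h_0=\min\{\eta,\lfloor m/(100n)\rfloor\}$. Then $1\le h_0\le n/100$ and $H_{h_0}\ge h_0^5n$. Put $\Gamma_i=\Delta_{i+1}$ for top-$k$ queries, and $\Gamma_i=\Delta_i$ for thresholding queries. In both cases $\sum_{i\le h_0}\Gamma_i^{-2}\ge H_{h_0}/2$; for top-$k$ this uses $\Delta_1=\Delta_2$. Comparison with the harmonic series gives some $j\le h_0$ with

$$j\,\Gamma_j^{-2}\ge\frac{h_0^5n}{4\ln n}.$$

Set

$$g=\lfloor h_0/j\rfloor,\qquad h=(j+1)g,\qquad C=2048/c^5,\qquad\rho=C\sqrt{\frac{\ln n}{gN}}.$$

Then $jg\ge h_0/2$ and $h\le2h_0\le n/50$. The graph of Table 2 has at most $12h+2N+k+2\le n$ nodes and at most $4hN+13h+k+1\le m$ edges. Since $j/h_0\le1/g$,

$$\Gamma_j\le\frac{2\rho}{Ch_0^2}\le\frac{8\rho}{Ch^2}=\frac{\lambda\rho}{8}.\tag{9}$$

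Also $C\sqrt{\ln n}/N\le\rho\le C\sqrt{(\ln n)/N}$, so $\rho\le1/64$ for large $n$.

*Step 2: distributions.* The pairs $(X_{at},Y_{at})$ are independent, with uniform marginals. Under $\mu_0$, their correlation is $\rho/2$ in group $J_0$ and 0 elsewhere. For $1\le i\le j$, the law $\mu_i$ is the same except that group $J_i$ has correlation $\rho$. The rows of $J_0$ are generated from the shared coins.

Under each of these laws, the following bounds hold simultaneously with probability at least $1-1/n$.

- For each group, the average of $r_{aa}$ over its rows is within $\rho/16$ of the group's correlation. By Hoeffding's inequality, each group fails with probability at most $2n^{-2}$.
- For each row, $|r_{aa}|\le\rho+\sqrt{4\ln n/N}$. Each row fails with probability at most $2n^{-2}$.
- For each row, $\sum_{b\ne a}r_{ab}^2\le4(h+2\ln n)/N$. Given row $a$ of $X$, the $r_{ab}$ with $b\ne a$ are independent averages of $N$ uniform signs, and each satisfies $\mathbb E\,e^{Nr_{ab}^2/4}\le\sqrt2$. By Markov's inequality, each row fails with probability at most $n^{-2}$.

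The last two bounds give

$$\frac1{2h}\sum_br_{ab}^2\le\frac2N+\frac{8\ln n}{hN}+\frac{\rho^2}h\le\frac2N+2\rho^2\le\frac\rho{16}.$$

So on this event every $Z_i$ is within $\rho/8$ of the correlation of its group.

*Step 3: gaps and answers.* Work on that event. For top-$k$ queries, the fillers occupy the first $k-1$ ranks. Rank $k$ belongs to $v_0$ under $\mu_0$, and to $v_i$ under $\mu_i$. By Lemma 1 and (9), each of $v_0,\dots,v_j$ has gap at least $\lambda\rho/4\ge2\Gamma_j>\varepsilon$. Every other node has gap at least $c(1-c)/4\ge\kappa$.

For thresholding queries, $v_1,\dots,v_j$ are at distance at least $\lambda\rho/4$ from $\tau=K+\lambda\rho/2$. Only $v_i$ lies above $\tau$ under $\mu_i$, and none does under $\mu_0$. Every other node has gap $\tau\ge c/4$.

In both cases the query respects $\Delta$. A correct answer contains one of $v_1,\dots,v_j$ under each $\mu_i$ with $i\ge1$, and none of them under $\mu_0$.

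*Step 4: communication.* Let $T$ be the largest expected cost of the protocol on the queries in the theorem. Stop it after $\lceil100T\rceil$ bits, and let Bob announce whether the answer contains one of $v_1,\dots,v_j$. Under each law, this bit is wrong with probability at most $1/3+1/100+1/n\le0.35$.

Make all coins public. By Pinsker's inequality, the divergence between the joint laws of coins and transcript under $\mu_0$ and $\mu_i$ is at least $2(0.3)^2=0.18$. Apply Lemma 2 for each value of the coins, with one block for each of $J_1,\dots,J_j$, and average. This gives

$$0.18\,j\le8\rho^2(100T+2)\ln2.$$

Hence $T=\Omega(jgN/\log n)=\Omega(h_0n/\log n)$, as required.

*Step 5: the remaining cases.* If $H_1<n$ or $m<100n$, a bound of $\Omega(n)$ suffices. Deciding whether two subsets of $[N]$ intersect takes $\Omega(N)$ bits with bounded error, even when they share at most one element [18].

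Set $I(u)=\{x_0\}$ and $I(x_0)=\{z\}$. Alice puts $x_t$ in $I(v_t)$ for each $t$ in her set. Bob puts $z$ in $I(x_t)$ for each $t$ in his. Then $s(u,v_t)=c^2$ for a common element $t$, and all other similarities to $u$ are 0.

For thresholding, take $\tau=c^2/2$. For top-$k$, add $k-1$ fillers with in-neighbor $x_0$, which have similarity $c$. Add also a reference node $v_0$ with $I(v_0)=\{x'\}$ and $I(x')=\{z,z'\}$, which has similarity $c^2/2$. The graph has at most $n$ nodes and $n$ edges. All gaps are at least $c^2/2>\kappa$, and the answer reveals whether the sets intersect. □

### 9.2 Proofs of the Upper Bounds

**PROOF OF LEMMA 3.** Splitting by the first meeting gives

$$c^\ell P^\ell(u,x)P^\ell(v,x)=\sum_{\ell'=1}^{\ell}\sum_wf_{\ell'}(v,w)\,c^{\ell-\ell'}P^{\ell-\ell'}(w,x)^2.$$

Multiply by $d_\ell(x)$ and sum over $x$ and $\ell\le L$. This proves the first claim.

Let $\phi_i(w,y)$ be $c^i$ times the probability that two walks from $w$ first meet again at step $i\ge1$, at $y$. These numbers have total at most 1. The same splitting gives

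$$\sum_{i=1}^{L-\ell}c^iQ_{\ell,i}(w)=\sum_{i=1}^{L-\ell}\sum_y\phi_i(w,y)\big(1+\xi_{\ell+i}(y)\big).$$

Under the hypothesis this lies in $[0,5/3]$, and so $d_\ell(w)\in[-4/3,5/3]$. □

**PROOF OF LEMMA 4.** If $h\ge n$, no hashing or sampling is needed. We first use exact arithmetic and treat rounding at the end.

*Good hashes.* Two distinct nodes share a bucket with probability $1/h$, and $\sum_{\{x,y\}}\pi(x)\pi(y)\le1/2$. So $\sum_{b,\beta}\omega_{b\beta}$ has expectation at most $B/(2h)$. A hash is therefore good with probability at least $1/2$, and the algorithm aborts with probability at most $\delta/2$. Fix hashes for which it does not abort.

*Boundedness.* Suppose $\|d_{\ell'}\|_\infty\le2$ for all $\ell'>\ell$. Then each sample in (5) lies in $[-4,4]$, so $|Q_{\ell,i}(w)-\hat Q_{\ell,i}(w)|\le8B/h$. Since

$$\xi_\ell(w)=\sum_ic^i\big(Q_{\ell,i}(w)-\hat Q_{\ell,i}(w)\big),$$

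the choice of $h$ gives $\|\xi_\ell\|_\infty\le1/2$. Lemma 3 then gives $\|d_\ell\|_\infty\le2$. By downward induction, these bounds always hold.

*Accuracy.* Fix $v\in A$. By Lemma 3, the sampling error is $\sum_{\ell,w}f_\ell(v,w)\xi_\ell(w)$. In the order in which samples are drawn, this is a sum of martingale differences. Heavy nodes contribute nothing. Neither do nodes with $R_\ell(w)=0$, by (2) and (6).

For any other $w$, let $n_{b\beta}\ge R_\ell(w)\omega_{b\beta}h/B$ be the number of samples for $(b,\beta)$. Each of them contributes to $\hat Q_{\ell,i}(w)$ a term in an interval of half-length $4\omega_{b\beta}/n_{b\beta}$. The squares of these half-lengths total

$$\sum_{b,\beta}\frac{16\,\omega_{b\beta}^2}{n_{b\beta}}\le\frac{16B^2}{h^2R_\ell(w)}.$$

By (2) and (6),

$$\frac{f_\ell(v,w)^2}{h^2R_\ell(w)}\le\frac{c^{2\ell}\gamma^2P^\ell(v,w)}{\Lambda}.$$

Including the factors $c^i$ and summing over $w$, $\ell$ and $i$, the squared half-lengths of the whole martingale total at most

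$$\frac{16B^2\gamma^2}{\Lambda(1-c^2)^2}=\frac{\gamma^2}{32\ln(4n/\delta)}.$$

By the Azuma–Hoeffding inequality, the sampling error exceeds $\gamma/4$ with probability at most $\delta/(2n)$. Take a union bound over $A$. Truncation at $L$ adds at most $\gamma/4$.

*Number of samples.* For light nodes,

$$\sum_wP^\ell(u,w)^2\le\frac1h,\qquad\sum_wP^\ell(u,w)^2\sum_{v\in A}P^\ell(v,w)\le\frac{|A|}{h^2}.$$

Therefore

$$\sum_wR_\ell(w)\le\frac{\Lambda\min\{h,|A|\}}{h^4\gamma^2}\le\Lambda hn.$$

Each pair $(\ell,i)$ thus needs at most $(B+\Lambda)hn$ samples.

*Passes.* One pass finds the in-degrees. After that, a product with $P$ or $P^\top$ takes one pass. Call a computation with $O(L)$ passes and $\tilde O(n)$ bits a *job*. One job can do any of the following.

- Compute $P^i(w,\cdot)$, and hence $Q_{\ell,i}(w)$, for one heavy node.
- Compute, for all $w$ at once, the term of one bucket in the first sum of (5), or the weight $\omega_{b\beta}$ of one pair $(b,\beta)$ and the resulting sample counts.
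- Draw $n$ samples, from any starting nodes, for one hash and one pair $(b,\beta)$.

For the last task, let $U$ be the target set and store $\psi_{i'}=P^{i'}\mathbf 1_U$ for $i'\le i$. A walk at $y$ with $i'$ steps left moves to $x$ with probability $P(y,x)\psi_{i'-1}(x)/\psi_{i'}(y)$. Its endpoint then has the required conditional law. One pass advances all these walks, since each needs only a random threshold and a running sum.

The degrees, the hashes, the vectors $P^\ell(u,\cdot)$, $R_\ell$ and $d_\ell$, and the total sample count of each hash and pair $(b,\beta)$ occupy $\tilde O(n)$ bits. Jobs add their results to $\tilde O(n)$ shared counters.

For each $(\ell,i)$, we successively select the hashes, compute the exact terms and sample counts, and draw the samples. Each of these stages consists of $\tilde O(\min\{h,n\})$ jobs that can run in parallel. Running $\tilde\Omega(S/n)$ jobs at a time gives the stated number of passes. Finally, (4) takes $O(L^2)$ products with $P$.

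*Precision.* Round $c$ and the entries of $P$ down to $O(\log(n/\gamma))$ bits. Coupling the original and rounded walks shows that the truncated similarity changes by at most $\gamma/4$. The argument above needs only that $P$ is substochastic. All walk probabilities are now dyadic numbers of polylogarithmic length and are computed exactly.

Round the sampled terms and each $d_\ell(w)$ so that the total rounding error in $d_\ell(w)$ is at most $\gamma/4$. This adds at most $\gamma/4\le1/8$ to $|\xi_\ell(w)|$, so Lemma 3 still gives $\|d_\ell\|_\infty\le2$. Since $\sum_{\ell,w}f_\ell(v,w)\le1$, it adds at most $\gamma/4$ to the final error. The four errors total at most $\gamma$. □

**PROOF OF THEOREM 2 AND THE UPPER BOUND IN THEOREM 3.** There are $O(\log(2/\varepsilon))$ phases. Divide $\delta$ among them, and assume that all estimates are accurate.

*Correctness.* Fix a true top-$k$ set $V^*$. We show inductively that $F\subseteq V^*\subseteq F\cup A$. Let $t^*_1\ge t^*_2\ge\dots$ be the true similarities in $A$. Then $|t_i-t_i^*|\le\gamma$, and the invariant gives $t^*_{k'}\ge s_k$ and $t^*_{k'+1}\le s_{k+1}$.

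An accepted node has similarity above $t^*_{k'+1}$, so it lies in $V^*$. A deleted node has similarity below $t^*_{k'}$, so it does not. In the last phase, every selected node has similarity at least $t^*_{k'}-2\gamma\ge s_k-\varepsilon$.

For thresholding, the pruning rule puts each decided node on its true side of $\tau$. The last phase is correct because $\gamma<\varepsilon$.

*Surviving nodes.* A survivor in $V^*$ has similarity at most $s_{k+1}+4\gamma$. Any other survivor has similarity at least $s_k-4\gamma$. A survivor of the thresholding rule is within $2\gamma$ of $\tau$. Every phase also has $\varepsilon<4\gamma$. So at the start of the phase with accuracy $\gamma$, all nodes of $A$ have gap at most $8\gamma$. This is trivially true in the first phase.

*Cost.* If $h=\lceil16B/(1-c)\rceil$, the phase is within the stated bound. Otherwise put $h'=\min\{h,n\}-1$. The function $\min\{x,|A|\}/x^5$ is decreasing, so minimality of $h$ gives $\min\{h',|A|\}>h'^5n\gamma^2$. Hence

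$$H_{h'}\ge\frac{\min\{h',|A|\}}{64\gamma^2}>\frac{h'^5n}{64}.$$

If $h''=\lfloor h'/3\rfloor\ge1$, then $H_{h''}\ge(h''/h')H_{h'}\ge h''^5n$, because $3^4>64$. So $\eta\ge h''$, and $\min\{h,n\}\le3\eta+3$. Lemma 4 completes the proof. □

### 9.3 Proofs of the Corollaries

**PROOF OF COROLLARY 1.** For the upper bound, the parties either simulate the streaming algorithm with $S=\tilde O(n)$ or send all the edges. Theorems 1 and 3 give the matching lower bound. With $m=n^2$, they also give the lower bound in item 1.

The upper bounds in items 2 and 3 follow from (3). For single-source queries, use Lemma 4 with $A=V\setminus\{u\}$.

For the lower bound in item 2, take $\Delta_1=\Delta_2=2H^{-1/2}$ and all other gaps equal to $\kappa$. This profile has hardness at most $H$ and width $\Omega((H/n)^{1/5})$. For item 3, take all gaps equal to $\varepsilon$, which gives width $\Omega((n\varepsilon^2)^{-1/4})$. A single-source answer with error $\varepsilon/2$ also answers the thresholding query. □

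**PROOF OF COROLLARY 2.** Alice and Bob both simulate the algorithm with shared coins, ordering each neighbor list so that Alice's edges come first. A probe costs them $O(\log n)$ bits, and a sweep costs $\tilde O(n)$ bits. Theorems 1 and 3 now give the lower bound. The streaming algorithm with near-linear memory uses $\tilde O(\eta)$ sweeps. □

**PROOF OF COROLLARY 3.** Let $h=\lceil a\log^{C'}n\rceil\le n-1$, for a constant $C'$ chosen below. Take $\varepsilon=\Delta_1=(h^5n)^{-1/2}$ and all other gaps equal to $\kappa$. This profile has width at least $h$ and hardness $O(h^5n)$.

Run the pruning rule of Section 4 with median-of-means estimates. It answers every thresholding query that respects the profile with $\tilde O(n+\sigma^2h^5n)$ draws. The simulation in Corollary 2 then uses $\tilde O(an+\sigma^2h^5n)$ bits. The hidden factor does not depend on $C'$, because $\varepsilon\ge n^{-3}$.

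Theorem 3 requires $\Omega(hn/\log n)$ bits. For large $C'$, the term $\tilde O(an)$ is at most half of this. Hence $\sigma^2=\tilde\Omega(h^{-4})=\tilde\Omega(a^{-4})$. □
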